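# LOCAL MINIMAX ESTIMATION OF A SOBOLEV DENSITY WITH AN AUXILIARY VARIATE UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The density of $Y$ lies in a periodic Sobolev ball of known order $s>1/2$ and known radius about an unknown positive density of the same smoothness. It is estimated from $n$ pairs $(X,Y)$ and additional observations on a real auxiliary variate $X$. The dependence is arbitrary and unknown, and may change with $n$. One estimator is shown to be minimax for integrated squared error, up to an absolute constant, over shrinking neighbourhoods of all joint laws at once. It attains the exact asymptotic constant whenever the risk is of larger order than $1/n$. The risk is given by a variational formula, which shows that a variate asymptotically independent of $Y$ can be as useful, up to logarithmic factors, as $Y$ itself.

*Key words:* Auxiliary variate; Double sampling; Local minimax risk; Pinsker's constant.

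## INTRODUCTION

A variate $Y$ that is costly to measure often has a cheap companion $X$. Its use in estimating a mean goes back at least to Neyman (1938), and the best possible gain is well understood (Zhang, Brown and Cai (2019)). For a density of Sobolev smoothness $s$ and no companion, the minimax integrated squared error has order $n^{-2s/(2s+1)}$, with a known constant (Pinsker (1980), Efroimovich and Pinsker (1982), Golubev (1991)).

Ahmad and Singh (1985) asked whether a companion improves density estimation when its law is known or additional observations on it are available. Their ratio and regression type estimators retain the usual rate. Later improvements rest on a specified link between the variates:

- a relation $Y=m(X)$ (Devroye, Felber and Kohler (2013));
- a regression with independent errors (Schick and Wefelmeyer (2013), Fitzpatrick, Loughman and Flitcroft (2021));
- approximations of known accuracy (Giles, Nagapetyan and Ritter (2015)).

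We ask how much can be gained at an arbitrary joint law, and whether that gain can be had without knowing the link.

In Section 1 we attach a number $\rho^*(P)$ to each joint law $P$. We construct an estimator, not depending on $P$, whose risk near every $P$ is at most $(1+o(1))\rho^*(P)$. In Section 2 we show that no estimator, even one designed for $P$, has smaller maximum risk there by more than an absolute factor. If $n\rho^*(P)\to\infty$, the factor tends to one. Throughout, the density is periodic and close to a fixed positive density, the order $s>1/2$ and the radius of the Sobolev ball are known, and $X$ is real.

In Section 3 we evaluate the formula. There is no first order gain if the mean square contingency of $X$ and $Y$ is $o(n^{1/(2s+1)})$. Small additive errors give faster rates with explicit constants. Finally, for some variates the conditional distribution function of $Y$ tends uniformly to the unconditional one, and yet the risk is $n^{-2s/(s+1)}$ up to logarithms. No auxiliary variate gives a better exponent. Regression adjustment of a kernel estimator misses this last gain entirely.

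Several tools are borrowed. The duality between minimax linear estimators and Gaussian priors is Pinsker's; for non-diagonal covariances see Pilz (1986) and Pathak, Wainwright and Xiao (2024). The use of the van Trees inequality follows Gill and Levit (1995). Approximating a quadratic form by sampled squared differences is the idea of Spielman and Srivastava (2011). The step that joins them here is a small multiscale smoothing of the joint law. It supplies both the regularization needed to learn the covariance and the room needed to perturb the law.

## 1. A STRATIFIED ESTIMATOR OF A DENSITY

### 1.1 THE MODEL AND THE RISK FUNCTIONAL

We observe $n$ i.i.d. pairs $(X,Y)$, with $Y\in[0,1)$, and $N-n$ further independent copies of $X$. Here $n\le N\le\infty$, and $N=\infty$ means that the law of $X$ is known.

Let $H$ be the space of real functions in $L^2[0,1)$ with integral zero. In terms of Fourier coefficients, put
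$$\|\theta\|_s^2=\langle\theta,\Omega\theta\rangle=\sum_{k\ne0}(2\pi|k|)^{2s}|\theta_k|^2 .$$
Fix $s>1/2$, $L>0$ and a density $f_0$ with $\|f_0-1\|_s<\infty$ and $\inf f_0>0$. Such an $f_0$ is uniformly continuous. In Sections 1 and 2, the constants $c,C$ and the terms $o(1)$ depend only on $(s,L,f_0)$. In particular they are uniform in the joint law and in $N$.

Let $\mathcal P$ consist of all joint laws under which $Y$ has density $f_0$ and $X$ is uniform on $[0,1]$. Uniformity of $X$ is only a normalization, since our estimator is invariant under increasing transformations of $X$. For any joint law $P$ define
$$\Sigma_P(a)=\frac{E\operatorname{Var}(a(Y)|X)}n+\frac{\operatorname{Var}E(a(Y)|X)}N
=\Big(\frac1n-\frac1N\Big)E\operatorname{Var}(a(Y)|X)+\frac{\operatorname{Var}a(Y)}N .$$
This is the variance of the regression estimator of $Ea(Y)$ when the regression is known. We use the same symbol for a quadratic form and its operator on $H$. Both variances in the last expression are minima of integrated squares. Hence
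$$P\ge\lambda P'\ \text{ implies }\ \Sigma_P\ge\lambda\Sigma_{P'},\qquad\text{and}\qquad \|\Sigma_P\|\le C/n\ \text{ for }P\in\mathcal P. \tag{1.1}$$

A finite rank operator on $H$ has the form $K\theta=\sum_i\langle a_i,\theta\rangle u_i$ with orthonormal $u_i$. Then $\operatorname{tr}K\Sigma K^*=\sum_i\Sigma(a_i)$. Balancing maximum squared bias against variance leads to
$$\rho(P)=\inf_K\big\{L^2\|(1-K)\Omega^{-1/2}\|^2+\operatorname{tr}K\Sigma_PK^*\big\}. \tag{1.2}$$
This quantity takes no account of having to learn the regression. For instance, it vanishes when $N=\infty$ and $Y$ is any function of $X$. We therefore maximize it over a small neighbourhood. Let
$$d(P,P')=\inf\Big[\sup_x\Pr(X\wedge X'\le x<X\vee X')+\sup_y\Pr(Y\wedge Y'\le y<Y\vee Y')\Big],$$
where the infimum is over couplings of $(X,Y)\sim P$ and $(X',Y')\sim P'$. This distance satisfies the triangle inequality, and it dominates both the Kolmogorov distance and the $L^1$ transport distance. Put
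$$\eta=\frac1{\log n},\qquad \delta=\frac{\log^7n}{n},\qquad 
\rho^*(P)=\sup\{\rho(P'):P'\in\mathcal P,\ d(P,P')\le\delta\}.$$
Thus, in a sample of size $n$, only about $\log^7n$ observations may be carried across any given threshold. For $P_\lambda=\lambda P'+(1-\lambda)P$, mixing couplings and using (1.1) gives
$$d(P,P_\lambda)\le\lambda\, d(P,P'),\qquad \rho(P_\lambda)\ge\lambda\rho(P'). \tag{1.3}$$

The neighbourhood $\mathcal N(P)$ of $P\in\mathcal P$ consists of the laws $Q$, with $Y$-density $f_Q$, such that
$$\|f_Q-f_0\|_s\le L\qquad\text{and}\qquad(1-\eta)P'\le Q\le(1+\eta)P'$$
for some $P'\in\mathcal P$ with $d(P,P')\le\delta$. The local minimax risk is
$$\mathcal R(P)=\inf_{\tilde f}\ \sup_{Q\in\mathcal N(P)}E_Q\|\tilde f-f_Q\|^2 .$$

### 1.2 THE ESTIMATOR

Choose $h=2^{-m}$ with $\log^6n\le nh<2\log^6n$. The dyadic intervals of length $h$ are called bins, and a step function is one that is constant on bins. Let $E_j$ denote averaging over the dyadic intervals of length $2^{-j}$, and put
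$$\Gamma(a)=\sum_{j=0}^m2^j\|a-E_ja\|^2 .$$
Obtain $\tilde\Omega$ from $\Omega$ by multiplying the eigenvalues with $|k|\le\log n$ by $\eta$. Define
$$\tilde\rho(\Sigma)=\inf\big\{L^2\|(1-K)\tilde\Omega^{-1/2}\|^2+\operatorname{tr}K\Sigma K^*:\ \text{all }a_i\text{ are step functions}\big\}. \tag{1.4}$$
Set aside two subsamples of $n_0=\lfloor\eta n\rfloor$ pairs each.

**Step 1.** Cut the $X$-axis at every $\lceil n_0h\rceil$-th order statistic of the first subsample, merging the last piece with its neighbour. Call the resulting intervals strata.

**Step 2.** In the second subsample, pair off the observations within each stratum in order of appearance. Let $\hat V_1(a)=n_0^{-1}\sum(a(Y)-a(Y'))^2$, summed over these pairs. Define $\hat V_2$ in the same way, but ignoring the strata. Put
$$\hat\Sigma=\Big(\frac1n-\frac1N\Big)\hat V_1+\frac1N\hat V_2+\frac{\eta^2h}n\,\Gamma .$$
Let $\hat K=\sum_i\langle a_i,\cdot\rangle u_i$ minimize the strictly convex criterion (1.4) for $\hat\Sigma$.

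**Step 3.** In the remaining data, let $\hat W_S$ be the proportion of all $X$-values that fall in stratum $S$. If $N=\infty$, use the true probability. Let $\hat a_S$ be the mean of $a(Y)$ over the remaining pairs in $S$, or zero if there are none. Put
$$\hat\mu(a)=\sum_S\hat W_S\hat a_S,\qquad \hat f=1+\sum_i\hat\mu(a_i)u_i .$$
Finally, project $\hat f$ on the $L^2$ ball of radius $n$.

The estimator depends on $s$ and $L$, but not on $P$ or $f_0$.

### 1.3 A SMOOTHED JOINT LAW

**1.1 LEMMA**

(a) *For a step function $a$ and all $y,y'$, we have $(a(y)-a(y'))^2\le8m\Gamma(a)$.*

(b) *If $1\le D\le2^m$ and $\theta$ has only frequencies $|k|>D$, then $\langle a,\theta\rangle^2\le Cm\Gamma(a)\|\theta\|^2/D$ for all $a\in H$.*

PROOF. Write $a-E_0a=\sum_{j<m}(E_{j+1}-E_j)a$. The $j$-th term has supremum norm at most $2^{(j+1)/2}\|a-E_ja\|$, so (a) follows from the Cauchy–Schwarz inequality.

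For (b), let $\Theta$ be the periodic primitive of $\theta$ with integral zero, so that $\|\Theta\|\le\|\theta\|/D$. At the left endpoint of an interval $I$,
$$\Theta^2\le|I|^{-1}\int_I\Theta^2+2\int_I|\Theta\theta|.$$
Summing over the dyadic intervals of level $j$ gives $\|E_j\theta\|^2\le12\cdot2^j\|\theta\|^2/D$ whenever $2^j\le D$. If $j_0$ is the largest such $j$, then
$$|\langle a,\theta\rangle|\le\sum_{j<j_0}\|a-E_ja\|\,\|E_{j+1}\theta\|+\|a-E_{j_0}a\|\,\|\theta\| .$$
Another application of Cauchy–Schwarz gives (b). ∎

Let $P\in\mathcal P$, and let $\mathcal S$ be a partition of $[0,1]$ into strata of length at most $4h$. Write $\Sigma_P^{\mathcal S}$ for the form obtained when $X$ is replaced by its stratum. Then $\Sigma_P\le\Sigma_P^{\mathcal S}$.

Starting from $(X,Y)\sim P$, draw $X^\sharp$ uniformly from the stratum of $X$. Independently choose a level, equal to $j<m$ with probability $\eta h2^j$ and to $m$ otherwise. Draw $Y^\sharp$ from $f_0$ conditioned on the dyadic interval of that level containing $Y$. Let $P^\sharp$ be the law of $(X^\sharp,Y^\sharp)$, and put $\Sigma^\sharp=\Sigma_{P^\sharp}$.

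Fix $\beta$ with $2/(2s+1)<\beta<1$, and from now on let $D=\lceil n^\beta\rceil$. Let $\Pi$ be the projection on the span $H_D$ of the frequencies $1\le|k|\le D$. Write $\bar a$ for the step function formed by the $f_0$-weighted means of $a$ over the bins.

**1.2 LEMMA**

(a) *$P^\sharp\in\mathcal P$ and $d(P,P^\sharp)\le Ch$.*

(b) *$\Sigma^\sharp(a)=\Sigma^\sharp(\bar a)+n^{-1}\int(a-\bar a)^2f_0$.*

(c) *On step functions, $\Sigma^\sharp\ge(1-\eta)\Sigma_P^{\mathcal S}+c\eta h\Gamma/n$. On all of $H$, $\Sigma^\sharp\ge c\eta h\Gamma/n$.*

(d) *For each $a\in H$ there is a step function $a'\in H$ with $\Pi a'=\Pi a$ and $\Sigma^\sharp(a')\le(1+o(1))\Sigma^\sharp(a)$.*

PROOF. Both marginals are preserved. A given $x$ is crossed with probability at most $4h$. A given $y$ is crossed with probability at most $Ch+\sum_{j<m}\eta h2^j\cdot C2^{-j}\le C'h$. This proves (a).

Given $X^\sharp$ and the bin of $Y^\sharp$, the variate $Y^\sharp$ has law $f_0$ conditioned on that bin. This proves (b).

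For (c), further conditioning on the level can only decrease $E\operatorname{Var}(a(Y^\sharp)|X^\sharp)$ and $\operatorname{Var}a(Y^\sharp)$. Level $m$ has probability at least $1-\eta$, and there $a(Y^\sharp)=a(Y)$ for a step function $a$. At level $j<m$, conditioning on $(X,Y)$ as well leaves an expected variance of at least $(\inf f_0)\|a-E_ja\|^2$. This gives the first assertion. The second follows from (b) and the bound $\Gamma(a-\bar a)\le2\|a-\bar a\|^2/h$.

For (d), put $w=a-\bar a$. For $\theta\in H_D$ we have $\|\theta-E_m\theta\|\le2\pi Dh\|\theta\|=o(1)\|\theta\|$. Since $wf_0$ integrates to zero on each bin,
$$\langle w,\theta\rangle=\int wf_0\,\big\{\theta/f_0-(E_m\theta)E_m(1/f_0)\big\}=o(1)\|w\|\|\theta\| .$$
Hence $\|\Pi w\|=o(1)\|w\|$. On $H_D$ the operator $\Pi E_m$ is within $o(1)$ of the identity. So there is a step function $b$ with $\Pi b=\Pi w$ and $\|b\|=o(1)\|w\|$. By (1.1) and (b), $\Sigma^\sharp(b)=o(1)\Sigma^\sharp(a)$. Take $a'=\bar a+b$, less its integral. ∎

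By (c), $\Sigma^\sharp$ is invertible on $H$. On $H_D$ put $J=\Pi(\Sigma^\sharp)^{-1}\Pi$. Then
$$\langle u,J^{-1}u\rangle=\min\{\Sigma^\sharp(a):\Pi a=u\}\le C\|u\|^2/n. \tag{1.5}$$
For an operator $T\ge0$ on $H_D$, define
$$\Phi(T)=\inf_K\big\{\operatorname{tr}(1-K)T(1-K)^*+\operatorname{tr}K\Sigma^\sharp K^*\big\}.$$
Replacing $K$ by $\Pi K$ increases neither term. So (1.5) and least squares give, with $B$ acting on $H_D$,
$$\Phi(T)=\min_B\big\{\operatorname{tr}(1-B)T(1-B)^*+\operatorname{tr}BJ^{-1}B^*\big\}=\operatorname{tr}(T^{-1}+J)^{-1}. \tag{1.6}$$
Expressions containing $T^{-1}$ are extended to singular $T$ by continuity. The definition shows that $\Phi(\lambda T)\ge\lambda\Phi(T)$ for $0\le\lambda\le1$, and that $\Phi(T)\le\rho(P^\sharp)$ when $\operatorname{tr}\Omega T\le L^2$.

With $M=\sqrt{\log n}$, the truncation $T_M=(T^{-1}+J/M)^{-1}$ satisfies
$$T_M\le T,\qquad T_M\le MJ^{-1},\qquad \Phi(T_M)\ge\Phi(T)/(1+1/M). \tag{1.7}$$

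**1.3 LEMMA**

*There is $T\ge0$ on $H_D$ with $\operatorname{tr}\Omega T\le L^2$ such that*
$$(1-\eta)\rho(P)\le\tilde\rho(\Sigma^\sharp)\le(1+o(1))\Phi(T)\le(1+o(1))\rho(P^\sharp)$$
*and $\Phi(T)\ge c(\log^2n/n)^{2s/(s+1)}$.*

PROOF. The first inequality follows from Lemma 1.2(c) and $\tilde\Omega\le\Omega$. The third was noted above. By (1.6) and the finite dimensional minimax theorem,
$$r:=\min_B\big\{L^2\|(1-B)\tilde\Omega^{-1/2}\Pi\|^2+\operatorname{tr}BJ^{-1}B^*\big\}=\max\{\Phi(T):\operatorname{tr}\tilde\Omega T\le L^2\}.$$
Truncate a maximizer as in (1.7). By (1.5),
$$\operatorname{tr}\Omega T_M\le L^2+CM(\log n)^{2s+1}/n.$$
Rescaling by a factor $1-o(1)$ therefore gives $T$ with $\operatorname{tr}\Omega T\le L^2$ and $\Phi(T)\ge(1-o(1))r$.

To bound $r$ below, let $\Pi_0$ project on the frequencies $D_0<|k|\le2D_0$, where $D_0=\lceil(n/\log^2n)^{1/(s+1)}\rceil=o(D)$. Lemmas 1.1(b) and 1.2(c) give $\Sigma^\sharp(a)\ge v\|\Pi_0a\|^2$ with $v=cD_0\log^4n/n^2$. The operator $t\Pi_0$ with $t=cD_0^{-2s-1}$ is admissible in the maximum, so
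$$r\ge \frac{2D_0\,tv}{t+v}\ge cD_0^{-2s}.$$

It remains to prove $\tilde\rho(\Sigma^\sharp)\le(1+o(1))r$. Take a minimizing $B$ and an orthonormal basis $u_i$ of $H_D$. By (1.5) and Lemma 1.2(d), there are step functions $a_i$ with $\Pi a_i=B^*u_i$ and
$$\sum_i\Sigma^\sharp(a_i)\le(1+o(1))\operatorname{tr}BJ^{-1}B^*.$$
The corresponding $K$ agrees with $B$ on $H_D$.

Suppose $\langle\theta,\tilde\Omega\theta\rangle\le L^2$, and put $\theta'=(1-\Pi)\theta$. Then $\|\theta'\|^2\le L^2D^{-2s}=o(r)$. By Lemmas 1.1(b) and 1.2(c),
$$\|K\theta'\|^2\le CmD^{-2s-1}\sum_i\Gamma(a_i)\le Cn^2D^{-2s-1}r=o(r).$$
Thus the maximum bias of $K$ exceeds that of $B$ by $o(\sqrt r)$, which completes the proof. ∎

### 1.4 THE RISK OF THE ESTIMATOR

**1.1 THEOREM (UPPER BOUND)**

*In the model of Section 1.1, uniformly in $P\in\mathcal P$ and $n\le N\le\infty$,*
$$\sup_{Q\in\mathcal N(P)}E_Q\|\hat f-f_Q\|^2\le(1+o(1))\,\rho^*(P).$$

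PROOF. Fix $Q$, and take $P'$ as in the definition of $\mathcal N(P)$. Lemma 1.3 gives $\rho^*(P)\ge cn^{-2}$. Because of the final projection, events of probability $O(n^{-10})$ may therefore be ignored. Off such events we ignore the projection, which can only reduce the error.

*The strata.* We have $n_0h\asymp\log^5n$. By the binomial Chernoff bounds, we may assume that every $W_S=Q(X\in S)$ lies in $[h/2,3h]$. The strata then have length at most $4h$. We may likewise assume that all stratum counts in Steps 2 and 3 are within a factor $1\pm\eta$ of their means.

*The covariance.* We use the matrix Chernoff bound (Tropp (2012), Theorem 1.1). Suppose that independent positive semidefinite matrices of order $p$ have norms at most $b$, and that their expectations sum to the identity. Then their sum is within $\epsilon<1$ of the identity in norm, except with probability at most $2p\exp(-\epsilon^2/(3b))$.

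Condition on the strata of the second subsample. Then $\hat V_1$ is a sum of independent rank one forms on the step functions, and its mean is $(1+o(1))E_Q\operatorname{Var}(a(Y)|S)$. By Lemma 1.1(a), each term is at most $b\,\eta^2h\Gamma$, where
$$b=\frac{8m}{n_0\eta^2h}\le \frac C{\log^2n}.$$
Apply the bound to $\hat V_1+\eta^2h\Gamma$, normalized by its mean, with the nonrandom term split into small pieces and $\epsilon=\log^{-1/4}n$. Treat $\hat V_2$ in the same way, without conditioning. We may then assume that, on step functions,
$$(1-o(1))\Sigma_1\le\hat\Sigma\le(1+o(1))\Sigma_1,\qquad \Sigma_1=\Sigma_Q^{\mathcal S}+\eta^2h\Gamma/n. \tag{1.8}$$

*The main sample.* Fix the two subsamples, and let $n_S$ be the number of remaining pairs in $S$. Given the strata of all remaining observations, $\hat\mu(a)$ has variance
$$\sum_S\hat W_S^2\operatorname{Var}_Q(a(Y)|S)/n_S\le(1+o(1))E_Q\operatorname{Var}(a(Y)|S)/n .$$
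Its conditional mean is $\sum_S\hat W_SE_Q(a(Y)|S)$. Taken over all outcomes of the counts, this last sum has expectation $\langle a,f_Q-1\rangle$ and variance $\operatorname{Var}E_Q(a(Y)|S)/(N-2n_0)$. The risk is therefore at most
$$\|(1-\hat K)(f_Q-1)\|^2+(1+o(1))\operatorname{tr}\hat K\Sigma_Q^{\mathcal S}\hat K^* .$$
Since $\|\tilde\Omega^{1/2}(f_0-1)\|\to0$, we have $\|\tilde\Omega^{1/2}(f_Q-1)\|\le L+o(1)$. By (1.8) and the choice of $\hat K$, the risk is at most $(1+o(1))\tilde\rho(\Sigma_1)$.

*Comparison with $\rho^*$.* Smooth $P'$ using the strata of Step 1. By (1.1) and Lemma 1.2(c), $\Sigma_1\le(1+o(1))\Sigma_{P'^\sharp}$ on step functions. Lemma 1.3 now gives $\tilde\rho(\Sigma_1)\le(1+o(1))\rho(P'^\sharp)$. Finally, $d(P,P'^\sharp)\le\delta+Ch$ and $h=o(\delta)$, so (1.3) gives $\rho(P'^\sharp)\le(1+o(1))\rho^*(P)$. ∎

## 2. OPTIMALITY OF THE ESTIMATOR

We use the matrix van Trees inequality (Van Trees (1968); see also Gill and Levit (1995)). Suppose that $\xi$ has a compactly supported Lipschitz prior density with information matrix $I_\pi$. Suppose also that the likelihood is smooth in $\xi$, bounded together with its gradient, and bounded away from zero, with information $I(\xi)$. Then every estimator satisfies
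$$E(\hat\xi-\xi)(\hat\xi-\xi)^*\ge\big(I_\pi+EI(\xi)\big)^{-1}.$$

**2.1 LEMMA**

*There is an absolute function $\kappa>0$ on $(0,1]$, with $\kappa(\tau)\to1$ as $\tau\to0$, having the following property. Fix $\tau$, and let $T\ge0$ on $H_D$ satisfy*
$$\operatorname{tr}\Omega T\le L^2,\qquad\|\Omega^{1/2}T\Omega^{1/2}\|\le\tau L^2.$$
*Then the minimax risk over the laws $Q$ with $\|f_Q-f_0\|_s\le L$ and $|dQ/dP^\sharp-1|\le\eta$ is at least $(\kappa(\tau)-o(1))\Phi(T)$.*

PROOF. By (1.7) we may assume $T\le MJ^{-1}$.

*A least favourable family.* For $\theta\in H_D$, let $a$ be $(\Sigma^\sharp)^{-1}\theta$, shifted by a constant so that $\int af_0=0$. With expectations taken under $P^\sharp$, put
$$b(x)=E(a(Y)|X=x),\qquad \ell_\theta(x,y)=\frac{a(y)-b(x)}n+\frac{b(x)}N,\qquad dQ_\theta=(1+\ell_\theta)\,dP^\sharp .$$
Then $E\ell_\theta=0$, and $E[a'(Y)\ell_\theta]=\langle a',\theta\rangle$ for every $a'\in H$. So the $Y$-marginal of $Q_\theta$ is $f_0+\theta$. Its $X$-marginal is $1+b/N$, which does not depend on $\theta$ when $N=\infty$.

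The map $\theta\mapsto\ell_\theta$ is linear. The information in the whole sample at zero, in direction $\theta$, is
$$nE\ell_\theta^2+(N-n)E(b/N)^2=\Sigma^\sharp(a)=\langle\theta,J\theta\rangle ,$$
where the second term is absent if $N=\infty$. Wherever $\|\ell_\theta\|_\infty\le\eta$, the information is therefore at most $J/(1-\eta)$.

*The size of the perturbation.* Polarizing Lemma 1.2(b), and testing against functions with zero weighted bin means, gives
$$a-\bar a=n\big(\theta/f_0-\overline{\theta/f_0}\big).$$
Consequently
$$\|\ell_\theta\|_\infty\le C\|\theta\|_\infty+\frac2n\max_{y,y'}|\bar a(y)-\bar a(y')| .$$
Let $\theta=T^{1/2}\xi$, with $\xi$ standard normal in $H_D$. Then $\langle\theta,J\theta\rangle\le M\|\xi\|^2$. There are at most $n^2$ linear functionals $\xi\mapsto(\bar a(y)-\bar a(y'))/n$. By Lemmas 1.1(a) and 1.2(b),(c), each has squared norm at most
$$\frac{CmM}{n\eta h}\le C\log^{-7/2}n .$$
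Their expected maximum is thus $O(\log^{-5/4}n)$.

Next, $\|T\|\le CM/n$. Splitting $\sum_k|\theta_k|$ at $|k|=n^{1/4}$ gives
$$E\|\theta\|_\infty\le Cn^{1/4}\sqrt{M/n}+Cn^{(1-2s)/8}.$$
Hence the seminorm $p(\xi)=\|\ell_{T^{1/2}\xi}\|_\infty$ has $Ep=o(\eta)$. Its Lipschitz constant is at most $\sqrt{\pi/2}\,Ep$, as for any seminorm, and so is also $o(\eta)$.

*The prior.* Put $t=\tau^{-1/4}$ and $\lambda=(1+(t+1)\sqrt\tau)^{-1}$. Let
$$G=\{\xi:\ p(\xi)\le\eta/2,\ \ \|T^{1/2}\xi\|_s\le L(1+t\sqrt\tau),\ \ \|\xi\|\le n\}.$$
The function $\|T^{1/2}\xi\|_s$ has mean at most $L$ and Lipschitz constant at most $L\sqrt\tau$. By Gaussian concentration and Markov's inequality, $\Pr(\xi\notin G)\le\epsilon$, where $\epsilon=e^{-t^2/2}+o(1)$.

Let $\zeta(\xi)=(1-\operatorname{dist}(\xi,G))_+$, and let $\varphi$ be the standard normal density. Give $\xi$ the prior density proportional to $\zeta^2\varphi$, and set $\theta=\lambda T^{1/2}\xi$. On the support of this prior, $\|\theta\|_s\le L$ and $\|\ell_\theta\|_\infty\le\eta$. Its information in a unit direction $v$ is
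$$\frac{\int(2\partial_v\zeta-\zeta\langle\xi,v\rangle)^2\varphi}{\int\zeta^2\varphi}\le j(\epsilon):=\frac{(1+2\sqrt\epsilon)^2}{1-\epsilon}.$$
After projection on the range of $T$, any estimator of $\theta$ has the form $\lambda T^{1/2}\hat\xi$. The van Trees inequality bounds its Bayes risk below by
$$\lambda^2\operatorname{tr}T^{1/2}\Big(j(\epsilon)+\frac{\lambda^2}{1-\eta}T^{1/2}JT^{1/2}\Big)^{-1}T^{1/2}\ \ge\ \frac{\lambda^2(1-\eta)}{j(\epsilon)}\,\Phi(T).$$
Take $\kappa(\tau)=\lambda^2/j(e^{-t^2/2})$. ∎

We need one more identity. If $\Pi_0$ is an orthogonal projection of rank $r$ and $K'=\Pi_0+(1-\Pi_0)K$, then
$$1-K'=(1-\Pi_0)(1-K),\qquad \operatorname{tr}K'\Sigma K'^*\le r\|\Sigma\|+\operatorname{tr}(1-\Pi_0)K\Sigma K^*(1-\Pi_0). \tag{2.1}$$

**2.1 THEOREM (LOCAL MINIMAX RISK)**

*In the model of Section 1.1, the following hold.*

(a) *There is an absolute constant $c_0>0$ such that, for all large $n$, all $P\in\mathcal P$ and all $n\le N\le\infty$,*
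$$c_0\,\rho^*(P)\le\mathcal R(P)\le(1+o(1))\rho^*(P).$$

(b) *Along any sequence of laws $P=P_n$ and sizes $N=N_n$ with $n\rho^*(P)\to\infty$,*
$$\sup_{Q\in\mathcal N(P)}E_Q\|\hat f-f_Q\|^2\ \sim\ \mathcal R(P)\ \sim\ \rho^*(P).$$

(c) *Always $\rho^*(P)\ge c(\log^2n/n)^{2s/(s+1)}$. In particular, (b) applies to every sequence when $1/2<s\le1$.*

PROOF. The upper bounds are Theorem 1.1, and (c) follows from Lemmas 1.2(a) and 1.3.

By (1.3), choose $P'\in\mathcal P$ with $d(P,P')\le\delta-Ch$ and $\rho(P')\ge(1-o(1))\rho^*(P)$. Smooth it using strata of length $h$. Then $d(P,P'^\sharp)\le\delta$, so the laws in Lemma 2.1, built on $P'^\sharp$, belong to $\mathcal N(P)$. Lemma 1.3 supplies $T$ with $\operatorname{tr}\Omega T\le L^2$ and $\Phi(T)\ge(1-o(1))\rho^*(P)$. Lemma 2.1 with $\tau=1$ proves (a).

For (b), fix $\tau$. At most $1/\tau$ eigenvalues of $\Omega^{1/2}T\Omega^{1/2}$ exceed $\tau L^2$. Removing them gives $T=T'+BB^*$, where $T'$ satisfies the conditions of Lemma 2.1 and $B$ has rank at most $1/\tau$. For any $K$, apply (2.1) with $\Pi_0$ the projection on the range of $(1-K)B$. This yields $\Phi(T)\le\Phi(T')+C/(\tau n)$. Hence
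$$\mathcal R(P)\ge(\kappa(\tau)-o(1))\rho^*(P)-\frac C{\tau n}.$$
Divide by $\rho^*(P)$, let $n\to\infty$, and then let $\tau\to0$. ∎

**2.1 REMARK**

When $s>1$ and $n\rho^*(P)$ stays bounded, the theorem determines the risk only up to the factor $c_0$. We have not found the exact constant in that range in general. Corollary 3.2 finds it for one family of laws.

## 3. COMPARISON WITH THE USUAL ESTIMATORS

Let $\Sigma_0(a)=\operatorname{Var}a(Y)/n$, and let $\rho_0$ be the corresponding value of (1.2). Then $\rho^*(P)\le\rho_0\asymp n^{-2s/(2s+1)}$. The risk $(1+o(1))\rho_0$ is attainable on $\mathcal N(P)$ from the $Y$'s alone: apply Theorem 1.1 with $N=n$ and with $X$ replaced by independent uniform noise.

Let $\chi^2(P)$ be the mean square contingency, that is, the $\chi^2$ divergence of $P$ from the product of its marginals.

**3.1 COROLLARY (NO FIRST ORDER GAIN)**

*If $P_n\in\mathcal P$ and $\chi^2(P_n)=o(n^{1/(2s+1)})$, then $\mathcal R(P_n)\sim\rho_0$, even when the law of $X$ is known.*

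PROOF. Relative to the form $\operatorname{Var}a(Y)$, the form $\operatorname{Var}E(a(Y)|X)$ has trace $\chi^2$. So at most $\chi^2/\epsilon$ of its eigenvalues exceed $\epsilon$. Hence $(1-\epsilon)\Sigma_0\le\Sigma_P+BB^*$, where $B$ has rank at most $\chi^2/\epsilon$. Apply (2.1) with $\Pi_0$ the projection on the range of $KB$ to obtain
$$\rho_0\le\frac{\rho(P)}{1-\epsilon}+\frac{C\chi^2}{\epsilon n}.$$
Thus $\rho^*(P_n)\sim\rho_0$, and Theorem 2.1(b) applies. ∎

This covers every fixed law in $\mathcal P$ with a bounded conditional density of $Y$ given $X$. For such laws, the unchanged rate that Ahmad and Singh (1985) found for their estimators cannot be improved by any other.

**3.2 COROLLARY (ADDITIVE ERRORS)**

*Let $f_0=1$ and $X=Y+Z$ modulo one. Here $Z$ is independent of $Y$ and has any law, possibly depending on $n$. Put $\phi_k=Ee^{2\pi ikZ}$ and $v_k=(1-|\phi_k|^2)/n+|\phi_k|^2/N$. Then*
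$$\rho^*(P)=\max\Big\{\sum_{k\ne0}\frac{t_kv_k}{t_k+v_k}:\ t_k\ge0,\ \sum_{k\ne0}(2\pi|k|)^{2s}t_k\le L^2\Big\}+O\big((\delta/n)^{s/(s+1)}\big).$$
*In particular, let $N=\infty$ and $\phi_k=\exp(-|2\pi\sigma k|^\alpha)$, where $0<\alpha\le2$, $\sigma=n^{-u}$ and*
$$\frac1{2s+1}<u<\frac{s+\alpha}{\alpha(s+1)}.$$
*Then, with $b=2s+\alpha+1$,*
$$\mathcal R(P)\sim\rho^*(P)\sim\frac{(bL^2)^{(\alpha+1)/b}}{\alpha+1}\left(\frac{2s\,\sigma^\alpha}{\pi(s+\alpha+1)\,n}\right)^{2s/b}.$$

PROOF. The operator $\Sigma_P$ is diagonal with entries $v_k$. Diagonal priors show that $\rho(P)$ is at least the stated maximum. By the minimax theorem, diagonal operators $K$ give the reverse inequality.

Suppose $d(P,P')\le\delta$. The function $|e^{2\pi iky}-\bar\phi_ke^{2\pi ikx}|^2$ has Lipschitz constant $C|k|$, so its mean changes by at most $C|k|\delta$. In the variance of a diagonal $K$, therefore, $v_k$ increases by at most $C|k|\delta/n$. The function $tv/(t+v)$ is subadditive in $v$, and the maximum for the variances $|k|\delta/n$ has order $(\delta/n)^{s/(s+1)}$. This proves the first assertion.

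The maximizer is $t_k=v_k\{(W/|2\pi k|)^s-1\}_+$, with $W$ fixed by the constraint. In the stable case $W\to\infty$ and $\sigma W\to0$. Hence $v_k\sim2|2\pi\sigma k|^\alpha/n$ uniformly where $t_k>0$. Write $A=2s\sigma^\alpha/\{\pi(s+\alpha+1)n\}$. Riemann sums give
$$AW^b\sim bL^2,\qquad\rho(P)\sim AW^{\alpha+1}/(\alpha+1).$$
The upper bound on $u$ makes the remainder term negligible, and it also gives $W=o(D)$.

The operator $T=\operatorname{diag}(t_k)$ has $\|\Omega^{1/2}T\Omega^{1/2}\|=O(1/W)$. Lemma 1.2(c),(d) gives $\Phi(T)\ge(1-o(1))\sum_kt_kv_k/(t_k+v_k)$. Lemma 2.1, with $\tau$ arbitrarily small, now gives the exact lower bound. ∎

For these stable errors $\chi^2\asymp1/\sigma$, so the exponent in Corollary 3.1 cannot be increased. In this example $X$ helps because it locates $Y$ accurately. The next result shows that it need not do so.

**3.3 COROLLARY (A NEARLY INDEPENDENT VARIATE CAN BE NEARLY IDEAL)**

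*Let $f_0=1$ and $N=\infty$. There are laws $P_n\in\mathcal P$ with the following properties.*

(a) *$\sup_{x,y}|P_n(Y\le y\,|\,X=x)-y|\to0$.*

(b) *If $K$ in (1.2) is restricted to convolution operators, the infimum is $(1+o(1))\rho_0$.*

(c) *$\rho^*(P_n)\le n^{-2s/(s+1)}(\log n)^C$.*

PROOF. Let $q=\lceil\log n\rceil$, and let $p\asymp n^{1/(s+1)}$ be a multiple of $q$. Divide $[0,1)$ into $p$ equal blocks, and each block into $q+1$ equal cells numbered $0,\dots,q$. If $Y$ falls in cell $l$ of block $\nu$, let $X$ be uniform on block $\nu+lp/q$ modulo $p$. Then $X$ is uniform. Given $X$, the variate $Y$ is uniform on $q+1$ cells lying in $q$ equally spaced blocks. This proves (a).

On cell $l$ of block $\nu$ put $a_k(y)=\exp\{-2\pi ik(\nu/p+l/q)\}$. Then $a_k(Y)$ is a function of the block of $X$. Also $a_k(y)=e^{-2\pi iky}w_k(y)$, where $w_k$ has period $1/p$ and modulus one. Its mean $\mu_k$ satisfies
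$$\Big|\mu_k-\frac{1+q\,\mathbf 1\{q\text{ divides }k\}}{q+1}\Big|\le\frac{2\pi|k|}p .$$

For (b), note that $|E(e^{2\pi ikY}|X)|=|\mu_k|$. This tends to zero uniformly over the $k=O(n^{1/(2s+1)})$ not divisible by $q$. The variance at these frequencies is thus $(1-o(1))/n$. Restrict the least favourable $t_k$ for $\Sigma_0$ to them. This loses only a fraction $O(1/q)$ of $\rho_0$, which proves (b).

For (c), let $D_1=p/\{4\pi(q+1)\}$, so that $|\mu_k|\ge1/\{2(q+1)\}$ for $|k|\le D_1$. Let $K\theta$ have Fourier coefficients $\mu_k^{-1}\int a_k\theta$ for $1\le|k|\le D_1$, and zero otherwise. By Cauchy–Schwarz,
$$|(K\theta)_k-\theta_k|^2\le4(q+1)^2\sum_{r\ne0}|\theta_{k+rp}|^2,\qquad 1\le|k|\le D_1 .$$
The maximum squared bias is therefore at most $C(q^2p^{-2s}+D_1^{-2s})$.

If $d(P_n,P')\le\delta$, there is a coupling under which the cell of $Y$ or the block of $X$ changes with probability at most $Cpq\delta$. Hence $E_{P'}\operatorname{Var}(a_k(Y)|X)\le Cpq\delta$, and
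$$\operatorname{tr}K\Sigma_{P'}K^*\le CD_1q^3p\,\delta/n .$$
Both the bias term and the variance term are at most $n^{-2s/(s+1)}(\log n)^C$. ∎

By Theorem 1.1, $\hat f$ achieves the rate in (c) without being told the construction. By Theorem 2.1(a),(c), even $X=Y$ gives no better exponent.

**3.1 REMARK (THE AMOUNT OF ADDITIONAL DATA)**

If $N=n$, then $\Sigma_P=\Sigma_0$ for every $P\in\mathcal P$. The pairs alone therefore give no first order gain.

If $N\ge n^2$, the term $\operatorname{Var}E(a(Y)|X)/N$ is negligible beside the lower bound for $\Sigma^\sharp$ in Lemma 1.2(c). Lemma 1.3 and (1.3) then show that $\rho^*(P)$ is asymptotic to its value for $N=\infty$, uniformly in $P$. In this sense $n^2$ observations on $X$ are as good as knowing its law.
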